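# Stable Selection of Coarse Correlated Equilibria beyond Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum Gini picks one point from the polytope of (coarse) correlated equilibria, so agents who know the payoffs exactly can agree on what to play. We ask how accurately the payoffs must be known. Consider $\epsilon$-coarse correlated equilibria, $0<\epsilon\le 1/300$, of games with $n$ players, $m$ actions each and payoffs in $[-1,1]$. The *tolerance* of a selection rule is the largest payoff error that never moves its output by more than $1/100$ in total variation. We prove that maximum Gini has tolerance $O(\epsilon m^{-5n/6})$, and $\Theta(\epsilon m^{-n})$ when $\epsilon\le 1/(6n)$. Every rule that minimizes a continuous, strictly convex, payoff-independent objective has tolerance $O(\epsilon/(n\log m))$, which maximum entropy attains. Every rule whatsoever has tolerance $O(\epsilon/(\sqrt n\log m))$. For bounded $m$, a rule based on noisy no-regret play attains this last bound, and so beats all such objectives by a factor of order $\sqrt n$. With two actions per player, all results also hold for correlated equilibria.

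## 1 Introduction

General-sum games often have many equilibria, and an equilibrium only guides play if everyone uses the same one. Correlated equilibria (CE) (Aumann, 1974) and coarse correlated equilibria (CCE) (Moulin & Vial, 1978) form convex polytopes, so a strictly convex objective singles out one of them. Ortiz et al. (2007) used Shannon entropy for this purpose (ME). Marris et al. (2021) proposed the Gini impurity (MG), which needs only a quadratic program. They proved that its solution exists and is unique, and used it as a meta-solver in Joint Policy-Space Response Oracles (JPSRO).

Uniqueness gives agreement between parties who hold identical payoff tensors. Meta-games are often estimated, however, and two estimates will differ. A useful strengthening of the uniqueness theorem would say that nearby games receive nearby solutions.

This work determines how far that strengthening can go for MG, for the best convex objective, and for arbitrary rules. Table 1 shows that the three answers are different. Our main technical result is the middle row, whose proof assumes no symmetry, separability or smoothness of the objective.

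**Table 1.** Tolerance of $\epsilon$-CCE selection for $0<\epsilon\le1/300$. The last column also applies to $\epsilon$-CE.

| Rule | $m$ actions | Two actions |
|---|---|---|
| MG, for $\epsilon\le1/(6n)$ | $\Theta(\epsilon/m^{n})$ | $\Theta(\epsilon/2^{n})$ |
| Best fixed strictly convex objective | $\Theta(\epsilon/(n\log m))$ | $\Theta(\epsilon/n)$ |
| Best rule | $O(\epsilon/(\sqrt n\log m))$, tight if $n$ or $m$ is bounded | $\Theta(\epsilon/\sqrt n)$ |

Section 2 defines selection rules and tolerance. Section 3 constructs games on which MG is unstable and gives a matching guarantee. Section 4 states the limits for arbitrary rules and for convex objectives. Section 5 gives a rule that passes the second limit. Full proofs are in the appendices.

The closest earlier work concerns a single decision maker. Epasto et al. (2020) proved that an $\epsilon$-optimal soft-max over $m$ options has $\ell_\infty$-to-$\ell_1$ Lipschitz constant $\Omega(\log m/\epsilon)$, and that this is attainable. Theorem 3 adds the dependence on the number of players. The gap between convex objectives and general rules only appears as that number grows. Kearns et al. (2014) ran no-regret learners on noisy payoffs to compute equilibria privately, and Section 5 borrows this idea. They protect against an arbitrary change to one player's payoffs, in games where each player has little influence on the others. We allow arbitrary games and small changes to all payoffs at once.

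A second line of work concerns robustness of equilibria. Neyman (2026) obtains uniformly continuous selections of approximate correlated equilibria in stochastic games. Im et al. (2026) ask that the incentive constraints hold reliably under uncertain payoffs. Marris et al. (2022) train networks to reproduce selected equilibria, measure the error in total variation, and suggest that their difficult instances are ill-conditioned. We know of no earlier tight bounds on the stability of selection in $n$-player games.

## 2 Preliminaries

This section fixes the equilibrium concept and the measure of stability. Throughout, $n,m\ge2$ and $0<\epsilon\le1/300$. Constants in asymptotic notation are absolute unless a parameter is said to be bounded.

### 2.1 Correlated Equilibrium

Each player has actions $\{0,\dots,m-1\}$, and $\mathcal A$ is the set of $m^n$ joint actions. A game $G$ consists of payoffs $G_p:\mathcal A\to[-1,1]$. We write $\|G-G'\|_\infty$ for the largest difference between corresponding payoffs. For a joint distribution $\sigma$, define

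$$A_p(b,a)=G_p(b,a_{-p})-G_p(a),\qquad \operatorname{gap}(G,\sigma)=\max_{p,b}\sum_{a}\sigma(a)A_p(b,a).$$

The distribution is an $\epsilon$-CCE if $\operatorname{gap}(G,\sigma)\le\epsilon$. Every game has a $0$-CCE.

The advantage $A_p(b,a)$ vanishes when $a_p=b$. For $m=2$, the constraint for $b$ is therefore exactly the $\epsilon$-CE constraint of Marris et al. (2021) for switching from $1-b$ to $b$. We state results for CCE, and at $m=2$ they are also results for CE.

### 2.2 Selection Rules and Tolerance

A *rule* $S$ assigns an $\epsilon$-CCE $S(G)$ to every game of the given shape. It is a *convex rule* if $S(G)$ minimizes a function $R(\sigma)$ over the $\epsilon$-CCEs of $G$, where $R$ is continuous and strictly convex on the simplex. The function $R$ may depend on $n$, $m$ and $\epsilon$, but not on $G$. MG uses $R(\sigma)=\sum_a\sigma(a)^2$, and ME uses $R(\sigma)=\sum_a\sigma(a)\ln\sigma(a)$.

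Let $\mathrm{TV}(\sigma,\sigma')=\frac12\|\sigma-\sigma'\|_1$. The *tolerance* of $S$ is

$$\operatorname{tol}(S)=\sup\Big\{\delta:\ \mathrm{TV}(S(G),S(G'))\le\tfrac1{100}\ \text{ whenever }\|G-G'\|_\infty\le\delta\Big\}.$$

Total variation measures the ability to coordinate. Two parties sampling from $\sigma$ and $\sigma'$ obtain different joint actions with probability at least $\mathrm{TV}(\sigma,\sigma')$. With shared randomness they can keep this probability at most $2\,\mathrm{TV}(\sigma,\sigma')$ without communicating (Holenstein, 2007).

Positive $\epsilon$ is necessary. At $\epsilon=0$, breaking a tie by an arbitrarily small amount can force either of two actions, so every rule has tolerance zero.

## 3 MG(C)CE and its Tolerance

Appendix A contains the proofs for this section.

### 3.1 An Unstable Pair of Games

Let $B$ count the points of $\{0,\dots,m-1\}^{n-1}$ with at most $6\epsilon(n-1)$ nonzero coordinates. If $\epsilon\le1/(6n)$ then $B=1$. In general, with $H_2$ the binary entropy, the usual bound on sums of binomial coefficients gives

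$$B\le|\mathcal A|^{6\epsilon+H_2(6\epsilon)}\le|\mathcal A|^{1/6}.$$

Put $z(a)=(-1)^{a_2}$ and $\delta=200\epsilon B/|\mathcal A|$, and define two games by

$$G_1^\pm(a)=\tfrac12z(a)+\mathbf 1[a_1=0]\,\big(2\epsilon\mp\delta z(a)\big),\qquad G_p^\pm(a)=\mathbf 1[a_1=0]\,\mathbf 1[a_p=0]\quad(p\ge2).\tag{1}$$

Player 1 must often play $0$, and then the others must nearly all play $0$ too. This concentrated mass dominates the Gini objective. To remove a tiny amount of it, MG is willing to relocate all of the remaining mass.

**Theorem 1 (Instability of Maximum Gini).** *Suppose $|\mathcal A|\ge400B$, which holds whenever $|\mathcal A|\ge1400$. The games (1) satisfy $\|G^+-G^-\|_\infty=400\epsilon B/|\mathcal A|$. Their MG solutions are at total variation distance at least $1/2$, and the expected payoffs of player 1 under these solutions differ by at least $1/2$.*

For example, with 40 players, two actions and $\epsilon=1/300$, the two games differ by less than $2\times10^{-12}$. With two players and $m\ge20$ actions, they differ by $400\epsilon/m^2$.

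### 3.2 Matching Guarantees

A standard strong convexity argument shows that the example is essentially the worst case. It gives a much better guarantee for Shannon entropy.

**Theorem 2 (Guarantees for Gini and Entropy).** *$\operatorname{tol}(\mathrm{MG})=\Omega(\epsilon/m^n)$ and $\operatorname{tol}(\mathrm{ME})=\Omega(\epsilon/(n\log m))$.*

Thus $\operatorname{tol}(\mathrm{MG})=O(\epsilon m^{-5n/6})$, and $\operatorname{tol}(\mathrm{MG})=\Theta(\epsilon m^{-n})$ when $\epsilon\le1/(6n)$. The finitely many shapes with $|\mathcal A|<1400$ are covered by Theorem 3 below.

## 4 Limits of Equilibrium Selection

Appendix B contains the proofs for this section. Write $k=\lfloor\log_2m\rfloor$.

### 4.1 Arbitrary Rules

The first limit holds even for games in which each payoff depends only on the player's own action. The rule is free to correlate the players.

**Theorem 3 (Limit for Every Rule).** *For every rule $S$ there are games $G,G'$ with*

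$$\|G-G'\|_\infty\le\frac{29\,\epsilon}{k\sqrt n}\qquad\text{and}\qquad \mathrm{TV}(S(G),S(G'))>\frac19.$$

### 4.2 Convex Objectives

A factor of $\sqrt n$ separates this limit from the guarantee for ME. One might hope to recover it with a better objective, such as another Tsallis entropy, a divergence from a fixed prior, or a function that treats players unequally. None of these can succeed.

**Theorem 4 (Limit for Every Convex Objective).** *There is an absolute constant $C$ such that, for every convex rule $S$, there are games $G,G'$ with*

$$\|G-G'\|_\infty\le\frac{C\epsilon}{kn}\qquad\text{and}\qquad \mathrm{TV}(S(G),S(G'))>\frac1{80}.$$

*Hence the best tolerance among convex rules is $\Theta(\epsilon/(n\log m))$, and ME attains it.*

Because $R$ is arbitrary, the games have to be built from $R$. We take the smallest sublevel set $K$ that can push all marginals close to any prescribed joint action. Duality identifies a constant fraction of the players whose constraints matter little on $K$. Their actions carry $\Omega(kn)$ bits.

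We perturb the other players' payoffs by one of these bits at a time. Whatever signs we choose, the smallest gap achievable in $K$ eventually falls by a constant. At some step it must therefore fall for both signs. The two resulting solutions are far apart, because otherwise their midpoint would have a smaller gap before that step than $K$ allows.

## 5 Selection by Sampled Play

The limit of Theorem 4 can be passed by defining the solution as the output distribution of a learning process.

> **Algorithm 1: Sampled play**
>
> 1. Set $T=\lceil8\ln m/\epsilon^2\rceil$ and $\eta=\sqrt{2\ln m/T}$.
> 2. For $t=1,\dots,T$:
>    - Each player independently draws $a_p^t$ from $x_p^t(b)\propto\exp\big(\eta\sum_{s<t}Y_p^s(b)\big)$.
>    - For every $p$ and $b$, generate feedback $Y_p^t(b)$ with mean $\frac12G_p(b,a^t_{-p})$.
> 3. Return $a^t$ for a uniformly random $t$.

With *noisy feedback*, the $Y_p^t(b)$ are conditionally independent random signs. With *exact feedback*, each equals its mean. Let $S_{\rm noisy}(G)$ and $S_{\rm exact}(G)$ be the distributions of the returned joint action, taken over all randomness in the run. Both are deterministic functions of $G$. A correlation device draws a sample by running the algorithm once, which reads at most $nmT$ payoffs.

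**Theorem 5 (Stability of Sampled Play).** *Both $S_{\rm noisy}$ and $S_{\rm exact}$ select $\epsilon$-CCEs. If $\|G-G'\|_\infty\le\delta$, then*

$$\mathrm{TV}(S_{\rm noisy}(G),S_{\rm noisy}(G'))\le\frac{2\sqrt{nm\ln m}}{\epsilon}\,\delta,\qquad \mathrm{TV}(S_{\rm exact}(G),S_{\rm exact}(G'))\le\frac{4\sqrt n\,(\ln m)^{3/2}}{\epsilon^2}\,\delta.$$

*For every $m$, a variant of $S_{\rm noisy}$ selects an $\epsilon$-CE with Lipschitz constant $O(m\sqrt{n\log m}/\epsilon)$.*

The proof is in Appendix C. On the 40-player example of Section 3.1, where MG moves by at least $1/2$, $S_{\rm noisy}$ moves by less than $10^{-8}$.

By Theorems 2 and 5, the best of ME, $S_{\rm noisy}$ and $S_{\rm exact}$ meets the limit of Theorem 3 up to a factor

$$O\Big(\min\Big\{\sqrt n,\ \sqrt{m/\log m},\ \sqrt{\log m}\,/\epsilon\Big\}\Big).\tag{2}$$

This factor is constant if either $n$ or $m$ is bounded.

## 6 Discussion

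Gini impurity was proposed as a cheaper substitute for Shannon entropy. Theorems 1 and 2 give the worst-case price of the substitution: the required payoff accuracy scales with a power of the number of joint actions, in place of its logarithm.

The results concern agreement on a solution. An $\epsilon$-CCE of a game within distance $\delta$ is still an $(\epsilon+2\delta)$-CCE of the true game. The convergence theorems for JPSRO are unaffected, since they do not depend on which exact equilibrium is selected. Our examples are also worst cases, and the constant in Theorem 4 is large.

Three questions remain open. We do not know whether the factor (2) can be removed when $n$ and $m$ both grow. We have not proved lower bounds for the $\epsilon$-CE constraints of Marris et al. (2021) when $m>2$. Finally, Theorem 4 does not cover objectives that depend on the payoffs or soften the constraints, such as those of Marris et al. (2022). Some such restriction is unavoidable, because any rule $S$ minimizes the payoff-dependent objective $\|\sigma-S(G)\|_2^2$.

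## 7 Conclusions

For binary-action games and small $\epsilon$, the tolerance of MG is exponentially small in $n$. The best fixed strictly convex objective has tolerance $\Theta(\epsilon/n)$, and the best rule has tolerance $\Theta(\epsilon/\sqrt n)$. Maximum entropy is therefore as stable as fixed-objective selection can be, up to a constant, and noisy sampled play is more stable still when there are many players.

## A Proofs of MG(C)CE Tolerance

### A.1 Instability of Maximum Gini

*Proof of Theorem 1.* The hypothesis gives $\delta\le\epsilon/2$, so all payoffs lie in $[-1,1]$. The games are at distance $2\delta$.

Fix one of the two games and let $\sigma$ be its MG solution. Partition the joint actions into

$$\mathcal A_0=\{a_1=0\},\qquad U=\{a_1\ne0,\ z=\pm1\},\qquad V=\{a_1\neq0,\ z=\mp1\},$$

with upper signs for $G^+$ and lower signs for $G^-$. Write $u=\sigma(U)$ and $v=\sigma(V)$. Note that

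$$|U|\ge\frac{m-1}{m}\cdot\frac{\lfloor m/2\rfloor}{m}\,|\mathcal A|\ge\frac{|\mathcal A|}{6}.$$

**Constraints.** The term $z/2$ cancels from player 1's advantages. A deviation to a nonzero action never has positive advantage. The remaining constraints are

$$(2\epsilon-\delta)u+(2\epsilon+\delta)v\le\epsilon,\tag{3}$$

$$\sigma(a_1=0,\ a_p\ne0)\le\epsilon\qquad(p\ge2).\tag{4}$$

By (3), $u+v\le2/3$, so $\sigma(\mathcal A_0)\ge1/3$. By (4) and Markov's inequality, the points of $\mathcal A_0$ with more than $6\epsilon(n-1)$ nonzero coordinates have mass at most $1/6$. At least $1/6$ of the mass therefore lies on $B$ points of $\mathcal A_0$, and Cauchy–Schwarz gives

$$Q_0:=\sum_{a\in\mathcal A_0}\sigma(a)^2\ge\frac1{36B}.$$

**Local moves.** Consider how $\sum_a\sigma(a)^2$ changes under three moves, each made at unit rate.

- Adding mass uniformly to $U$ has derivative $2u/|U|\le8/|\mathcal A|$.
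- Removing mass proportionally from $\mathcal A_0$ has derivative $-2Q_0/\sigma(\mathcal A_0)\le-1/(18B)$.
- If $v>0$, removing mass proportionally from $V$ has negative derivative.

All three preserve (4).

If (3) were slack, we could move mass from $\mathcal A_0$ to $U$. The derivative would be at most $8/|\mathcal A|-1/(18B)<0$, contradicting optimality. So (3) is tight.

If $v>0$, add mass to $U$ at rate $2\epsilon+\delta$, remove it from $V$ at rate $2\epsilon-\delta$, and remove it from $\mathcal A_0$ at rate $2\delta$. This preserves the total mass and the left side of (3). The derivative is at most

$$\frac{20\epsilon}{|\mathcal A|}-\frac{\delta}{9B}=\Big(20-\frac{200}9\Big)\frac{\epsilon}{|\mathcal A|}<0,$$

again a contradiction. Hence

$$v=0,\qquad u=\frac{\epsilon}{2\epsilon-\delta}\ge\frac12+\frac{\delta}{4\epsilon}\ge\frac12+2\delta.$$

**Comparison.** The sets $U$ and $V$ exchange roles between the games, so the solutions are at total variation distance at least $u$.

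On $\mathcal A_0$ the solutions coincide. Each is the unique nonnegative vector there that minimizes the sum of squares subject to (4) and total mass $1-u$. The contributions of $\mathcal A_0$ to player 1's payoff thus differ by at most $2\delta$. The contributions from outside $\mathcal A_0$ are $u/2$ and $-u/2$. The payoffs differ by at least $u-2\delta\ge1/2$. ∎

### A.2 Guarantees for Gini and Entropy

*Proof of Theorem 2.* Both objectives have the following two properties.

- Their values on the simplex lie in an interval of length $W$.
- If $\sigma$ minimizes $R$ over a convex set containing $\rho$, then $R(\rho)-R(\sigma)\ge\mu\,\mathrm{TV}(\rho,\sigma)^2$.

For MG, take $W=1$ and $\mu=4/|\mathcal A|$, since $R(\rho)-R(\sigma)\ge\|\rho-\sigma\|_2^2$. For ME, take $W=\ln|\mathcal A|$ and $\mu=2$, since negative entropy is $1$-strongly convex in $\ell_1$ by Pinsker's inequality.

Let $\|G-G'\|_\infty\le\delta$, with solutions $\sigma$ and $\sigma'$. By symmetry assume $R(\sigma')\le R(\sigma)$. Advantages in the two games differ by at most $2\delta$, so $\operatorname{gap}(G,\sigma')\le\epsilon+2\delta$.

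Take a $0$-CCE $\nu$ of $G$, and put $\alpha=2\delta/(\epsilon+2\delta)$ and $\rho=(1-\alpha)\sigma'+\alpha\nu$. Then $\rho$ is an $\epsilon$-CCE of $G$, and convexity gives $R(\rho)\le R(\sigma)+\alpha W$. Therefore

$$\mathrm{TV}(\sigma,\sigma')\le\mathrm{TV}(\sigma,\rho)+\alpha\le\sqrt{\alpha W/\mu}+\alpha.$$

This is at most $1/100$ when $\delta\le c\,\epsilon\mu/W$, for a small absolute constant $c$. ∎

## B Proofs of the Limits of Selection

Label the $m$ actions by strings in $\{\pm1\}^k$ so that every string labels at least one action.

### B.1 Limit for Every Rule

*Proof of Theorem 3.* Let $d>n/2$ be the largest power of two not exceeding $n$. Let $M\in\{\pm1\}^{d\times d}$ be a Hadamard matrix, so that $M/\sqrt d$ is orthogonal. Write $z_{p,i}(a)$ for bit $i$ of the label of $a_p$.

For $s\in\{\pm1\}^{d\times k}$ and $p\le d$, define

$$\theta_{p,i}=\frac1{\sqrt d}\sum_{l=1}^dM_{l,p}\,s_{l,i},\qquad G^s_p(a)=\frac{10\epsilon}{k}\sum_{i=1}^k\bar\theta_{p,i}\,z_{p,i}(a),$$

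where $\bar\theta$ is $\theta$ clipped to $[-4,4]$. The other players have zero payoffs. All payoffs are at most $40\epsilon\le1$ in absolute value. Flipping one entry of $s$ changes them by at most $20\epsilon/(k\sqrt d)\le29\epsilon/(k\sqrt n)$.

Let $\tau$ be the largest total variation distance between the selections for two sign arrays that differ in one entry. We show $\tau>1/9$.

**The output correlates with $\theta$.** Draw $s$ uniformly and then $a\sim S(G^s)$. Each $\theta=\theta_{p,i}$ has $\mathbb E\theta^2=1$ and $\mathbb E\theta^4\le3$, so Hölder's inequality gives $\mathbb E|\theta|\ge1/\sqrt3$. Also $|\theta-\bar\theta|\le\theta^2/16$, so $\mathbb E|\theta-\bar\theta|\le1/16$.

Player $p$ can deviate to an action whose label matches the signs of $\theta_{p,1},\dots,\theta_{p,k}$. The CCE constraint for this deviation gives

$$\frac1k\sum_i\mathbb E[\bar\theta_{p,i}z_{p,i}]\ge\frac1k\sum_i\mathbb E|\bar\theta_{p,i}|-\frac1{10}.$$

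Removing the clipping on both sides and averaging over $p$,

$$\frac1{dk}\sum_{p,i}\mathbb E[\theta_{p,i}z_{p,i}]\ge\frac1{\sqrt3}-\frac2{16}-\frac1{10}>\frac13.\tag{5}$$

**Stability limits this correlation.** Put $y_{l,i}=d^{-1/2}\sum_{p\le d}M_{l,p}z_{p,i}$, which is a function of $a$ alone. For each $i$,

$$\sum_p\theta_{p,i}z_{p,i}=\sum_ls_{l,i}y_{l,i},\qquad\sum_ly_{l,i}^2=d.$$

Fix $(l,i)$ and condition on all other entries of $s$, writing $\mathbb E'$ for the conditional expectation. Let $\sigma^\pm$ be the selections for $s_{l,i}=\pm1$. By Cauchy–Schwarz,

$$\mathbb E'[s_{l,i}y_{l,i}]=\tfrac12\langle\sigma^+-\sigma^-,y_{l,i}\rangle\le\tfrac12\sqrt{2\tau}\,\sqrt{\langle\sigma^++\sigma^-,y_{l,i}^2\rangle}=\sqrt{\tau\,\mathbb E'[y_{l,i}^2]}.$$

Average over the other entries and over $(l,i)$. The average of $y_{l,i}^2$ is $1$, so Jensen's inequality bounds the left side of (5) by $\sqrt\tau$. Hence $\tau>1/9$. ∎

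### B.2 Limit for Every Convex Objective

The tree of signs below adapts the martingale obstruction to uniform convexity (Pisier, 1975). The additional work is to realize such a tree with equilibrium constraints, for an arbitrary objective.

*Proof of Theorem 4.* If $n<5120$, then $\sqrt n<72$ and Theorem 3 already gives the claim. Assume $n\ge5120$.

**Step 1: a critical sublevel set.** For a joint action $v$, let $w_v(\sigma)=\max_p\sigma(a_p\ne v_p)$. Define

$$r=\max_{v\in\mathcal A}\ \min\{R(\sigma):w_v(\sigma)\le\tfrac1{16}\},\qquad K=\{\sigma:R(\sigma)\le r\}.$$

The set $K$ is compact and convex. By construction,

$$\text{for every }v\in\mathcal A\text{, some }\sigma\in K\text{ has }w_v(\sigma)\le\tfrac1{16}.\tag{6}$$

Rename actions so that the maximum defining $r$ is attained at $v=(0,\dots,0)$. We claim that $w_0(\sigma)\ge1/16$ for all $\sigma\in K$.

Let $\sigma^\circ$ be the unique minimizer of $R$ on the simplex. No distribution has $w_v\le1/16$ for two different $v$, so $R(\sigma^\circ)<r$. Suppose some $\sigma\in K$ had $w_0(\sigma)<1/16$. Mixing in a little of $\sigma^\circ$ would keep $w_0\le1/16$ and make $R<r$. This contradicts the fact that $v=0$ attains $r$, and proves the claim.

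**Step 2: players of small weight.** By the minimax theorem, there is a probability vector $\lambda$ on the players with

$$\sum_p\lambda_p\,\sigma(a_p\ne0)\ge\tfrac1{16}\qquad\text{for all }\sigma\in K.$$

Let $J$ consist of the $\lfloor n/32\rfloor$ players of smallest weight, and let $I$ be the rest. The total weight of $J$ is at most $1/32$, so

$$\max_{p\in I}\sigma(a_p\ne0)\ge\tfrac1{32}\qquad\text{for all }\sigma\in K.\tag{7}$$

List the label bits of the actions of $J$ as $z_1(a),\dots,z_N(a)$. Here $N=k|J|$, so $N\ge160$ and $N\ge kn/64$.

**Step 3: a tree of games.** Put $\kappa=16/13$. For a sign string $s$ of length $j\le N$, define

$$D_s(a)=1-\frac\kappa N\sum_{i\le j}s_iz_i(a).$$

Let $\Gamma_s$ pay $\mathbf 1[a_p=0]D_s(a)$ to each $p\in I$, and zero to each $p\in J$. These payoffs are bounded by $29/13$ in absolute value and will be rescaled in Step 5.

Since $D_s$ depends only on the actions of $J$, the advantages of $p\in I$ are

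$$A_p(0,a)=\mathbf 1[a_p\ne0]\,D_s(a),\qquad A_p(b,a)=-\mathbf 1[a_p=0]\,D_s(a)\quad(b\ne0).\tag{8}$$

Let $F(s)=\min_{\sigma\in K}\operatorname{gap}(\Gamma_s,\sigma)$. At the root, (7) gives $F(\varnothing)\ge1/32$.

Now let $s$ have length $N$. Choose $v$ with $v_p=1$ for $p\in I$ and $z_i(v)=s_i$ for all $i$, and take $\sigma\in K$ from (6). Put $X=\frac1N\sum_is_iz_i\in[-1,1]$, so that $D_s=1-\kappa X$. Under $\sigma$, we have $\mathbb EX\ge14/16$, and $\Pr(a_p=0)\le1/16$ for $p\in I$. Hence $\mathbb E[\mathbf 1[a_p\neq0]X]\ge13/16$, and

$$\mathbb E\big[\mathbf 1[a_p\ne0]D_s\big]\le1-\tfrac{13}{16}\kappa=0,\qquad -\mathbb E\big[\mathbf 1[a_p=0]D_s\big]\le\frac{\kappa-1}{16}=\frac3{208}<\frac1{64}.$$

So $F(s)<1/64$ at every leaf.

**Step 4: a node where both children improve.** Walk down from the root, always choosing a child with the larger value of $F$. Stop on first reaching a value at most $1/64$. The value has fallen by at least $1/64$ in at most $N$ steps. Some node $s$ on the walk therefore has $F(s)>1/64$ and children whose values $F_+,F_-$ both satisfy

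$$F_\pm\le F(s)-\frac1{64N}.\tag{9}$$

Write $\Gamma_\pm$ for the games at these children. By (8), each advantage vector $A$ of $\Gamma_s$ becomes $A\pm E$ in $\Gamma_\pm$, for some $E$ with $\|E\|_\infty\le\kappa/N$. For players in $J$, both $A$ and $E$ are zero. Consequently

$$F_\pm\ge F(s)-\frac\kappa N>\frac1{128},\qquad|F_+-F_-|\le\frac\kappa N.\tag{10}$$

**Step 5: the two games.** Set $G^\pm=(\epsilon/F_\pm)\Gamma_\pm$. Their payoffs are bounded by $128\cdot\frac{29}{13}\,\epsilon\le1$ in absolute value. By (10),

$$\|G^+-G^-\|_\infty\le\epsilon\Big(128\cdot\frac{2\kappa}N+\frac{29}{13}\cdot128^2\cdot\frac\kappa N\Big)=O\Big(\frac{\epsilon}{kn}\Big).$$

The $\epsilon$-CCEs of $G^\pm$ are exactly the distributions with $\operatorname{gap}(\Gamma_\pm,\sigma)\le F_\pm$. This set meets $K$ by the definition of $F_\pm$. Since $\sigma^\pm=S(G^\pm)$ minimizes $R$ over it, $\sigma^\pm\in K$. The midpoint $\bar\sigma$ of $\sigma^+$ and $\sigma^-$ also lies in $K$.

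For every advantage vector $A$ of $\Gamma_s$, (9) gives

$$\begin{aligned}\langle\bar\sigma,A\rangle&=\tfrac12\langle\sigma^+,A+E\rangle+\tfrac12\langle\sigma^-,A-E\rangle-\tfrac12\langle\sigma^+-\sigma^-,E\rangle\\&\le F(s)-\frac1{64N}+\frac\kappa N\,\mathrm{TV}(\sigma^+,\sigma^-).\end{aligned}$$

Because $\bar\sigma\in K$, the left side is at least $F(s)$ for some $A$. Therefore

$$\mathrm{TV}(\sigma^+,\sigma^-)\ge\frac1{64\kappa}=\frac{13}{1024}>\frac1{80}.$$

The last sentence of the theorem now follows from Theorem 2. ∎

## C Proof of Stability of Sampled Play

We use the standard guarantee for exponential weights (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). With $\eta=\sqrt{2\ln m/T}$, every sequence $Y^t\in[-1,1]^m$ and every action $b$ satisfy

$$\sum_{t\le T}\big(Y^t(b)-\langle x^t,Y^t\rangle\big)\le\sqrt{2T\ln m}.\tag{11}$$

We compare whole runs by the chain rule for KL divergence, as in bandit lower bounds (Auer et al., 2002).

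*Proof of Theorem 5.*

**Equilibrium.** Given the past, $a_p^t$ has law $x_p^t$ and is independent of $a_{-p}^t$. For either kind of feedback,

$$\mathbb E\big[Y_p^t(b)-\langle x_p^t,Y_p^t\rangle\big]=\tfrac12\,\mathbb E\,A_p(b,a^t).$$

Taking expectations in (11) bounds the gap of the output distribution by $2\sqrt{2\ln m/T}\le\epsilon$. Below we also use $T\le9\ln m/\epsilon^2$.

**Noisy feedback.** Consider the law of all actions and feedback signs in a run. Given the same past, the actions have the same law under $G$ and $G'$.

Given the past and the current actions, each sign equals $1$ with a probability in $[1/4,3/4]$. This probability differs by at most $\delta/4$ between the games. Bounding KL by $\chi^2$, each sign contributes at most $(\delta/4)^2/(3/16)=\delta^2/3$.

The divergence between the runs is thus at most $nmT\delta^2/3$. The output is obtained from the run in the same way for both games, so Pinsker's inequality gives

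$$\mathrm{TV}\le\delta\sqrt{nmT/6}\le2\delta\sqrt{nm\ln m}\,/\epsilon.$$

**Exact feedback.** Consider the law of the actions alone. Given the same past actions, the exponents defining $x_p^t$ in the two games differ by a vector $g$ with $\|g\|_\infty\le\eta T\delta/2$. By Hoeffding's lemma, the divergence for this draw is

$$\ln\mathbb E_{x_p^t}e^{g}-\mathbb E_{x_p^t}g\le\tfrac12\|g\|_\infty^2\le\tfrac14T\delta^2\ln m.$$

There are $nT$ draws, so

$$\mathrm{TV}\le T\delta\sqrt{n\ln m/8}\le4\delta\sqrt n\,(\ln m)^{3/2}/\epsilon^2.$$

**Correlated equilibrium.** Keep the noisy feedback, and replace exponential weights by the algorithm of Blum & Mansour (2007). For every sequence of bounded payoff vectors and every map $\phi$ on actions, it guarantees

$$\sum_{t\le T}\sum_bx^t(b)\big(Y^t(\phi(b))-Y^t(b)\big)=O(\sqrt{Tm\log m}).$$

For player $p$, the $t$-th term has expectation $\frac12\mathbb E\,A_p(\phi(a^t_p),a^t)$. Some $T=O(m\log m/\epsilon^2)$ therefore makes the expected gain of every $\phi$ at most $\epsilon$. In particular, all $\epsilon$-CE constraints hold.

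The bound $\delta\sqrt{nmT/6}$ for noisy feedback did not depend on the learning algorithm. It now gives a Lipschitz constant of $O(m\sqrt{n\log m}/\epsilon)$. ∎
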